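# Cox regression with a vanishing fraction of known failure indicators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cox model is studied when failure indicators are known for a random sample of only $m$ of the $n$ subjects. An estimator is constructed that is asymptotically normal for every limit of $m/n$, including zero, under arbitrary conditionally independent censoring. When that limit is positive, it is at least as efficient as the optimal estimator of Gijbels, Lin and Ying. When it is zero and censoring is light on some unknown region, the estimator converges faster than $m^{-1/2}$. The minimax rate is determined under a smoothness condition of order $s$ and a margin condition, and it has three regimes. With $p$ covariates, $m\asymp n^{(s+p+1)/(2s+p+1)}$ is the sharp threshold for attaining the optimal covariance matrix. If censoring is absent on an unknown region, this many indicators are necessary and sufficient for the full-data rate $n^{-1/2}$.

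## 1. Introduction

Consider $n$ independent and identically distributed subjects. Subject $i$ has a failure time $T_i$, a censoring time $C_i$ and a $p$-dimensional covariate process $Z_i$, with $T_i$ and $C_i$ independent given $Z_i$. Put $X_i=T_i\wedge C_i$, $\delta_i=1_{(T_i\le C_i)}$ and $Y_i(t)=1_{(X_i\ge t)}$. In the Cox model [5] the failure hazard is $\lambda(t,Z)=e^{\beta_0'Z(t)}\lambda_0(t)$. With complete data, the partial likelihood estimator has limiting covariance $V^{-1}$ [1]. Here $V=E(\delta W^{\otimes2})$, and $W$ is $Z(X)$ minus its limiting risk-set average.

Suppose that $(X_i,Z_i)$ is recorded for everyone, but $\delta_i$ only for $m$ subjects chosen completely at random. We call these subjects *labelled*, indicate them by $\xi_i=1$, and put $\rho=m/n$. Gijbels, Lin and Ying [6] combine two estimating functions through a matrix $D$. Their Theorem 2.3 shows that, when $\rho$ has a positive limit, the resulting estimator is asymptotically normal with covariance $n^{-1}\Sigma(D)$, where

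$$\Sigma(D)=(GV)^{-1}\{\rho V+(1-\rho)D(V+\rho^{-1}V_{CZ})D'\}(VG')^{-1}.\tag{1.1}$$

Here $G=\rho\mathbb I+(1-\rho)D$, $\mathbb I$ is the identity matrix and $V_{CZ}=\mathrm{Cov}\{(1-\delta)W\}$. They also find the best $D$. For small $\rho$, even the best choice gives a variance of order $1/m$. The following examples suggest that a smaller order is possible.

**Example 1.** In the series system of [6], it is costly to find out which of two components failed. Suppose that the component of interest fails at a constant rate, while the other wears out. Then nearly all early breakdowns are due to the first component, and they are informative without a diagnosis.

**Example 2.** In a cohort, exits for reasons other than the disease under study may be absent in some period or some subgroup. If that region were known, its unlabelled subjects would yield an $n^{-1/2}$ rate. Usually it is not known, and it has to be found and verified with few labels.

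Much has been written on the case of a positive limit. Proportional hazards for both causes are used in [7], and further estimating equations are given in [12]. Liu and Wang [10] use imputation and augmented inverse probability weighting, and [3] uses a pseudo-likelihood. General information calculations appear in [13, 14]. The closest recent work is that of Hait [8], who analyses the cross-fitted augmented score with labelling probabilities bounded away from zero, and remarks that weighted scores may have smaller variance.

Vanishing labelling fractions have been studied in semi-supervised estimation of a mean [19, 20, 21]. There the rate is $m^{-1/2}$ unless the residual variance as a whole tends to zero. In linear regression with a parametric variance function, nearly noiseless observations are exploited in [2]. We know of no result that determines how many failure indicators Cox regression needs in situations like the two examples.

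In Section 2 we construct an estimator and prove an oracle inequality that holds for all sampling fractions. It gives a limit theorem that extends and improves on (1.1) with no added assumption. Section 3 contains the main results. Suppose that the hazards have smoothness $s$, and that the region where the censoring probability is at most $u$ carries information of order at least $u^\kappa$. With $d=p+1$, we show for $0\le\kappa<1$ and $\kappa s\le1$ that the minimax rate is

$$r_n=m^{-1/2}\Big[\max\Big\{\frac mn,\ n^{-s/(2s+d)},\ m^{-s/(s+\kappa s+1)}\Big\}\Big]^{(1-\kappa)/2}.\tag{1.2}$$

This is $o(m^{-1/2})$ whenever $m/n\to0$. Section 4 discusses the scope of the results.

Several tools are borrowed. These are weighted partial likelihood scores [17], augmentation [14], sample splitting [18], selection by estimated variance [16], and penalization by code length [4]. Our margin condition is modelled on that of [11]. The lower bound compares mixtures cell by cell, in the spirit of [15].

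## 2. Cox regression under an arbitrary sampling fraction

The labelled subjects form a simple random sample of size $m$, independent of the complete data. Independent Bernoulli $\xi_i$ with an unknown common mean, as in [6], are covered by conditioning on $m$. Limits are taken as $m\to\infty$. Unless it is said to be fixed, the law of $(X,\delta,Z)$ may change with $n$. We regard $Z$ as a random element of a countably generated measurable space, with $Z(t)$ jointly measurable.

*Boundedness condition.* There is a constant $K$ such that $|Z(t)|\le K$ for all $t$, $|\beta_0|\le K$ and $\lambda_{\min}(V)\ge1/K$.

For a fixed law this follows from the assumptions of [6]. We write $K_0$ for a generic constant, $\lesssim$ for inequality up to such a constant, and $\preceq$ for the usual order on symmetric matrices. A function of $(t,Z)$ written without its arguments is evaluated at $(X,Z)$.

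Let $c(t,z)=P(\delta=0\mid X=t,Z=z)$. For a weight $w(t,Z)\in[0,1]$, define, with $0/0=0$,

$$\bar z_w(t)=\frac{E\{Y(t)w(t,Z)e^{\beta_0'Z(t)}Z(t)\}}{E\{Y(t)w(t,Z)e^{\beta_0'Z(t)}\}},\qquad W_w(t)=Z(t)-\bar z_w(t),\qquad A(w)=E(\delta wW_w^{\otimes2}).$$

The processes $M_i(t)=\delta_i1_{(X_i\le t)}-\int_0^tY_i(v)\lambda(v,Z_i)\,dv$ are martingales. Hence $E\{\delta wW_w\alpha(X)\}=0$ for every bounded function $\alpha$, and

$$e'A(w)e=\min_\alpha E[\delta w\{e'Z(X)-\alpha(X)\}^2].\tag{2.1}$$

It follows that $A$ is monotone, homogeneous and superadditive in $w$, and that

$$\|A(w)-A(\tilde w)\|\le4K^2E|w-\tilde w|.\tag{2.2}$$

For $0<u\le1$ put

$$w_u=\frac u{u+(1-u)c},\qquad I_u=A(w_u),\qquad\Sigma_u=uI_u^{-1}.$$

Since $w_u/u$ is nonincreasing in $u$, the matrix $\Sigma_u$ is nondecreasing. It is continuous by (2.2). We let $\Sigma_0=\lim_{u\downarrow0}\Sigma_u$, which may be singular or zero.

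A *candidate* is a pair $\gamma=(w,g)$ of functions of $(t,Z)$ with $\rho\le w\le1$ and $0\le g\le1$. The function $g$ is a guess for $c$. A *list* is a countable family of candidates with lengths $L(\gamma)\ge1$ such that $\sum e^{-L(\gamma)}\le1$.

Every list used in the estimator contains the following *basic* candidates. Fix a countable algebra that generates the $\sigma$-field of $(t,Z)$ and contains the time intervals with rational endpoints. Enumerate the pairs $(w,g)$ of simple functions on this algebra with rational values in $[0,1]$. For the $k$th pair, $k\ge1$, include $(\rho\vee w,g)$ with length $2\log(k+2)$.

Let $y(t)=P(X\ge t)$ and $\ell=E\min\{m,1/y(X)\}$. Since $P\{y(X)\le v\}\le v$, we have $\ell\le1+\log m$. Choose a sequence $\omega$ with $\omega/\ell\to\infty$ and $\omega=o(m)$. The choice $\omega=\log^2m$ is always allowed.

For a candidate $\gamma$, write $A=A(w)$, $a=\lambda_{\min}(A)$ and

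$$q=\rho\delta+(1-\rho)(1-\delta-g)^2,\qquad B=E(w^2qW_w^{\otimes2}),\qquad\Omega(\gamma)=m^{-1}A^{-1}BA^{-1},$$

$$R(\gamma)=\{\operatorname{tr}\Omega(\gamma)\}^{1/2}+\frac{\{\omega L(\gamma)\}^{1/2}}{ma}.$$

Note that

$$E(q\mid X,Z)=(1-c)\{\rho+(1-\rho)c\}+(1-\rho)(g-c)^2.\tag{2.3}$$

After discarding at most four subjects, we may assume that $m$ and $n$ are multiples of three. Split the sample at random into three folds, each with $n/3$ subjects of whom $m/3$ are labelled. Within a fold, let $\bar Z_w(\beta,t)$ be the average of the $Z_j(t)$ with weights $Y_j(t)w(t,Z_j)e^{\beta'Z_j(t)}$. The estimator is computed in three steps.

1. Form a list, which may depend on the first fold.
2. On the second fold, compute the complete-case partial likelihood estimator $\tilde\beta$, set to zero if there is no unique maximizer. Estimate $A$ and $B$ by averages $\hat A$ and $\hat B$ over the labelled subjects, replacing $\bar z_w$ by $\bar Z_w(\tilde\beta,\cdot)$. Substitution gives $\hat a$, $\hat\Omega(\gamma)$ and $\hat R(\gamma)$. Call $\gamma$ *admissible* if $\hat B\preceq4\hat A$ and $m\hat a\ge\omega L(\gamma)$. Let $\hat\gamma=(w,g)$ minimize $\hat R$ over the finitely many admissible candidates.
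3. Compute $\tilde\beta+\hat A^{-1}U(\tilde\beta)$, where $\hat A$ belongs to $\hat\gamma$ and, on the third fold,
$$U(\beta)=\frac3n\sum_i\delta_i^*w_i\{Z_i(X_i)-\bar Z_w(\beta,X_i)\},\qquad\delta_i^*=1-g_i-\frac{\xi_i}\rho(1-\delta_i-g_i).$$

If no candidate is admissible, the output is arbitrary. Rotate the roles of the folds. Let $\hat\beta$ be the average of the three estimates, and $\hat\Omega$ the average of the three matrices $\hat\Omega(\hat\gamma)$.

For bounded $\mathbb R^p$-valued functions $H$ and $F$ of $(t,Z)$, define

$$\Phi(H,F)=\frac1n\sum_{i=1}^n\Big[\int H(t,Z_i)\,dM_i(t)+\Big(1-\frac{\xi_i}\rho\Big)\{(1-\delta_i)H_i-F_i\}\Big].$$

Put $H_u=I_u^{-1}w_uW_{w_u}$, $\Phi_n=\Phi(H_\rho,cH_\rho)$ and $\Omega_n=(nI_\rho)^{-1}=m^{-1}\Sigma_\rho$. Lemma 1, at the end of this section, shows that $\Phi_n$ has covariance $\Omega_n$, the smallest among all properly normalized statistics $\Phi(H,F)$.

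Call $\gamma$ *feasible* if $B\preceq2A$ and $ma\ge2\omega L(\gamma)$. The basic candidate $(1,1)$ has $B=A=V$ and is feasible for large $m$. Take the infimum of $R(\gamma)$ over the feasible members of each of the three lists, and let $R_n$ be the largest of these infima.

**Theorem 2.1.** *We have $R_n^2\ge\operatorname{tr}\Omega_n$,*

$$|\hat\beta-\beta_0-\Phi_n|=O_p\{(R_n^2-\operatorname{tr}\Omega_n)^{1/2}\}+o_p(R_n),$$

*and $\|\hat\Omega-\Omega_n\|\le R_n^2-\operatorname{tr}\Omega_n+o_p(R_n^2)$. In particular, $\hat\beta-\beta_0=O_p(R_n)$.*

**Theorem 2.2.** *Let the law of $(X,\delta,Z)$ be fixed and let $\rho\to\rho_0\in[0,1]$. Then*

$$m^{1/2}(\hat\beta-\beta_0)\xrightarrow d\mathcal N(0,\Sigma_{\rho_0}),\qquad m\hat\Omega\xrightarrow p\Sigma_{\rho_0}.$$

*If $\rho_0>0$, the limiting covariance of $n^{1/2}(\hat\beta-\beta_0)$ is $I_{\rho_0}^{-1}$, and $I_{\rho_0}^{-1}\preceq\Sigma(D)$ for every $D$ for which (1.1) is defined at $\rho_0$.*

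**Corollary 1.** *Let the law be fixed. Suppose that no censoring occurs in some unknown time interval $\mathcal T$ for which $A(1_{\mathcal T})$ is nonsingular. Then $\hat\beta-\beta_0=O_p(n^{-1/2}+\omega^{1/2}/m)$.*

**Remarks.** (1) These results require no smoothness and no finite horizon, and the covariates may vary with time. With $\omega=\log^2m$, Corollary 1 gives the full-data rate from $n^{1/2}\log n$ labels.

(2) The leading terms of the estimators in [6], and of the augmented score in [8, 10], have the form $\Phi(V^{-1}W,F)$. By (2.8) below, their covariance is at least $(1-\rho)m^{-1}V^{-1}E(\delta cW^{\otimes2})V^{-1}$, whatever $F$ is. Thus augmentation alone does not improve the rate. The improvement comes from the weight $w$.

(3) For fixed $\rho$, optimizing jointly over the weight and the augmentation follows the general programme of [14]. That case is included to show that the faster rates cost nothing in the original setting.

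*Proof of Theorem 2.1.* The statistic $\Phi_n$ is the average of its three within-fold versions. It therefore suffices to treat one rotation, conditionally on its list. Lemma 1 gives $\Omega(\gamma)\succeq\Omega_n$ for all $\gamma$, which proves the first claim.

Write $\|e\|_A=(e'Ae)^{1/2}$ and $\epsilon=\{\omega L(\gamma)/m\}^{1/2}$, so that the second term of $R(\gamma)$ is $\epsilon/(am^{1/2})$. By Lemma 3 there is an $\eta=o_p(1)$ such that, for all $\gamma$ and $e$,

$$\big|\|e\|_{\hat A}-\|e\|_A\big|+\big|\|e\|_{\hat B}-\|e\|_B\big|\le\eta\epsilon|e|.\tag{2.4}$$

We work on the event that $\eta$ is below a small constant. If $\gamma$ is feasible or admissible, then $\epsilon^2\le2a$. The right side of (2.4) is then at most $\eta\epsilon a^{-1/2}\|e\|_A\le2\eta\|e\|_A$. Consequently every feasible candidate is admissible, and every admissible candidate satisfies

$$B\preceq9A,\qquad|\hat a/a-1|\lesssim\eta,\qquad\|\hat A-A\|\lesssim\eta\epsilon,\qquad\|A^{1/2}(\hat A^{-1}-A^{-1})A^{1/2}\|\lesssim\eta\epsilon a^{-1/2}.$$

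For unit vectors $e$ this gives

$$\|(\hat A^{-1}-A^{-1})e\|_B\lesssim\eta\epsilon/a.\tag{2.5}$$

Applying (2.4) to $\hat A^{-1}e$ as well, we obtain

$$\big|\|e\|_{\hat\Omega(\gamma)}-\|e\|_{\Omega(\gamma)}\big|\lesssim\eta\epsilon/(am^{1/2})\le\eta R(\gamma).$$

Hence $|\hat R/R-1|\lesssim\eta$ uniformly over admissible candidates, and

$$R(\hat\gamma)\le\{1+o_p(1)\}R_n.\tag{2.6}$$

The assertion about $\hat\Omega$ follows, because $\|\Omega(\hat\gamma)-\Omega_n\|\le\operatorname{tr}\Omega(\hat\gamma)-\operatorname{tr}\Omega_n$.

Now condition on the second fold too, so that $\hat\gamma=(w,g)$ is fixed. Let $U_0$ be $\Phi(wW_w,gwW_w)$ computed on the third fold, and put $\Delta(t)=\bar z_w(t)-\bar Z_w(\beta_0,t)$. We have $\delta_i^*=\delta_i+(1-\xi_i/\rho)(1-\delta_i-g_i)$, and the compensator of the weighted score vanishes. Therefore

$$U(\beta_0)-U_0=\frac3n\sum_i\int w(t,Z_i)\Delta(t)\,dM_i(t)+\frac3n\sum_i\Big(1-\frac{\xi_i}\rho\Big)(1-\delta_i-g_i)w_i\Delta(X_i).$$

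The martingale isometry, the sampling formula in the proof of Lemma 1, and Lemma 2 give

$$E|U(\beta_0)-U_0|^2\lesssim(n^{-1}+m^{-1})E|\Delta(X_i)|^2\lesssim\ell/m^2.$$

Write $U(\tilde\beta)=U(\beta_0)-\Gamma(\tilde\beta-\beta_0)$. The matrix $\Gamma$ is the average of $\delta_i^*w_i$ times the weighted risk-set covariance at $X_i$, integrated along the segment from $\beta_0$ to $\tilde\beta$. That covariance is Lipschitz in $\beta$, with a constant depending only on $K$ and $p$. Also $|\delta_i^*|\le1+\xi_i/\rho$, and these bounds have average 2.

By Lemmas 2 and 3, replacing the covariance by its population value at $\beta_0$ changes $\Gamma$ by $O_p\{(\ell/m)^{1/2}\}$. The resulting average has mean $A$ and variance $O(1/m)$. Thus $\Gamma-A=O_p\{(\ell/m)^{1/2}\}$.

The error of the estimate from this rotation is

$$A^{-1}U_0+(\hat A^{-1}-A^{-1})U_0+\hat A^{-1}\{U(\beta_0)-U_0\}+\hat A^{-1}(\hat A-\Gamma)(\tilde\beta-\beta_0).$$

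Since $\mathrm{Cov}(U_0)\preceq3B/m$, the second term is $o_p\{\epsilon/(am^{1/2})\}$ by (2.5). So are the last two terms, because $\ell/m=o(\epsilon^2)$ and $\tilde\beta-\beta_0=O_p(m^{-1/2})$.

By Lemma 1, the difference between $A^{-1}U_0$ and the within-fold version of $\Phi_n$ has conditional second moment at most $3\{\operatorname{tr}\Omega(\hat\gamma)-\operatorname{tr}\Omega_n\}$. The expansion now follows from (2.6). Finally, $E|\Phi_n|^2=\operatorname{tr}\Omega_n\le R_n^2$. □

*Proof of Theorem 2.2.* Fix $u\in(0,1]$ with $u\ge\rho_0$. Choose simple functions $(w^{(k)},g^{(k)})$ of the basic kind that converge to $(w_u,c)$ almost everywhere, both under the law of $(X,Z)$ and under the product of its marginals.

As $k,n\to\infty$, we have $\rho\vee w^{(k)}\to w_u$, because $w_u\ge u$. The corresponding functions $\bar z_w(t)$ converge for almost every $t$ under the law of $X$. By dominated convergence and (2.3), the basic candidates $(\rho\vee w^{(k)},g^{(k)})$ satisfy

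$$A\to I_u,\qquad B\to E[\delta w_u^2\{\rho_0+(1-\rho_0)c\}W_{w_u}^{\otimes2}]\preceq uI_u.$$

For a fixed large $k$, the candidate is feasible for all large $m$, and the second term of $R$ is $o(m^{-1/2})$. Letting $k\to\infty$ gives $\limsup mR_n^2\le\operatorname{tr}\Sigma_u$. Now let $u\downarrow\rho_0$. Since $m\Omega_n\to\Sigma_{\rho_0}$, Theorem 2.1 yields $m^{1/2}(\hat\beta-\beta_0-\Phi_n)=o_p(1)$ and the consistency of $m\hat\Omega$.

Given the $\xi_i$, the vector $m^{1/2}\Phi(H_u,cH_u)$ is a sum of independent centred terms whose fourth moments add up to $O(1/m)$. It is therefore asymptotically normal, and its limiting covariance lies between $\Sigma_{\rho_0}$ and $\Sigma_u$. By Lemma 1,

$$\limsup mE|\Phi(H_u,cH_u)-\Phi_n|^2\le\operatorname{tr}(\Sigma_u-\Sigma_{\rho_0}).$$

Letting $u\downarrow\rho_0$ proves the limit law.

For the comparison, put $Q=\rho G^{-1}(\mathbb I-D)$. Then

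$$G\{(1-\delta)W-QW\}=D(1-\delta)W-\rho(\mathbb I-D)\delta W,$$

which has covariance $DV_{CZ}D'+\rho^2(\mathbb I-D)V(\mathbb I-D)'$. Moreover,

$$GVG'+\rho(1-\rho)(\mathbb I-D)V(\mathbb I-D)'=\rho V+(1-\rho)DVD'.$$

Hence (2.8) gives $\Sigma(D)=n\,\mathrm{Cov}\,\Phi(V^{-1}W,V^{-1}QW)$. This is at least $I_\rho^{-1}$ by Lemma 1. Let $\rho\to\rho_0$. □

*Proof of Corollary 1.* By Theorem 2.2 and a subsequence argument, we may assume that $\rho\to0$. We may also shrink $\mathcal T$ so that it has rational endpoints. The basic candidate $(\rho\vee1_{\mathcal T},0)$ has $A\succeq A(1_{\mathcal T})$ and $B\preceq\rho A+4K^2\rho^2\mathbb I$. It is eventually feasible, with $R=O(n^{-1/2}+\omega^{1/2}/m)$. □

**Lemma 1.** *Suppose that $E[\delta H\{Z(X)-\alpha(X)\}']=\mathbb I$ for every bounded $\alpha$. Then, for every $F$,*

$$E\{\Phi(H,F)-\Phi_n\}^{\otimes2}=\mathrm{Cov}\,\Phi(H,F)-\Omega_n,\qquad\mathrm{Cov}\,\Phi_n=\Omega_n.\tag{2.7}$$

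*For any candidate $\gamma$, the function $H=A^{-1}wW_w$ satisfies the hypothesis, and $\mathrm{Cov}\,\Phi(H,gH)\preceq\Omega(\gamma)$.*

*Proof.* Let $b_i$ be functions of the complete data. Given those data, $n^{-1}\sum(1-\xi_i/\rho)b_i$ has mean zero. The covariance of two such sums is $(1-\rho)/m$ times the sample covariance of the two arrays, with divisor $n-1$. In particular, these sums are uncorrelated with the martingale integrals. Therefore

$$E\{\Phi(H,F)\Phi(\tilde H,\tilde F)'\}=\frac1nE(\delta H\tilde H')+\frac{1-\rho}m\mathrm{Cov}\{(1-\delta)H-F,\ (1-\delta)\tilde H-\tilde F\}.\tag{2.8}$$

For $(\tilde H,\tilde F)=(H_\rho,cH_\rho)$, the last covariance is $E\{c(1-c)HH_\rho'\}$. The right side then becomes

$$m^{-1}E[\delta\{\rho+(1-\rho)c\}HH_\rho']=n^{-1}E(\delta HW_{w_\rho}')I_\rho^{-1}=\Omega_n.$$

The orthogonality preceding (2.1) shows that each $A^{-1}wW_w$, and in particular $H_\rho$, satisfies the hypothesis. This proves (2.7). The last claim follows from (2.8) on bounding a covariance by a second moment. □

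**Lemma 2.** *Let $f(t,Z)$ be bounded. Let $\bar f_w(t)$ be its average over a fold with weights $Y_j(t)w(t,Z_j)e^{\beta_0'Z_j(t)}$, and let $f_w(t)$ be the population version. For any list independent of the fold and any subject $i$ in the fold,*

$$E\sup_\gamma\frac{|\bar f_w(X_i)-f_w(X_i)|^2}{L(\gamma)}\lesssim\frac\ell m.$$

*This includes a single candidate with $L=1$.*

*Proof.* Condition on subject $i$, and put $t=X_i$. The weights $b_j$ of the other subjects are bounded and independent. Since $w\ge\rho$, their sum has mean $N\gtrsim my(t)$. Both $\sum b_j$ and the centred sum $\sum b_j\{f(t,Z_j)-f_w(t)\}$ have variance $O(N)$.

Let $0<x\le2\sup|f|$, with $Nx$ above a large constant. If $|\bar f_w(t)-f_w(t)|>x$, then either the first sum is below $N/2$ or the second exceeds $Nx/4$ in absolute value. Bernstein's inequality gives, with $N_t=1\vee my(t)$,

$$P\{|\bar f_w(t)-f_w(t)|>x\mid\text{subject }i\}\le K_0\exp(-N_tx^2/K_0).$$

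After enlarging $K_0$, this bound is trivial for all other $x>0$. Put $x^2=vL(\gamma)/N_t$ and sum over $\gamma$. For $v\ge K_0$, the sum is at most $K_0e^{1-v/K_0}$. The conditional expectation of the supremum is thus $O(1/N_t)$, and $E(1/N_X)=\ell/m$. □

**Lemma 3.** *We have $\tilde\beta-\beta_0=O_p(m^{-1/2})$, and (2.4) holds with $\eta=O_p\{(\ell/\omega)^{1/2}\}$.*

*Proof.* The averaged complete-case score at $\beta_0$ has second moment $O(1/m)$. Apply Lemma 2 to the labelled subjects alone, with $w=1$. It shows that the averaged observed information at $\beta_0$ is $V+o_p(1)$. This information is Lipschitz in $\beta$ and the log partial likelihood is concave, which proves the first claim.

Replace $\bar Z_w(\tilde\beta,X_i)$ by $\bar z_w(X_i)$ in $\hat A$ and $\hat B$. By Minkowski's inequality, the seminorms of a unit vector change by at most the root mean square of these replacements. By Lemma 2 and the first claim, this is $L(\gamma)^{1/2}O_p\{(\ell/m)^{1/2}\}$, uniformly in $\gamma$.

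Each matrix is now an average $\hat S$ of $m/3$ independent copies of $b^{\otimes2}$, for a bounded vector $b$. Work in an eigenbasis of $S=Eb^{\otimes2}$. Since $\mathrm{Var}(b_jb_k)\lesssim S_{jj}$, Bernstein's inequality shows that, with probability at least $1-2p^2e^{-x}$,

$$|\hat S_{jk}-S_{jk}|\lesssim(S_{jj}x/m)^{1/2}+x/m\quad\text{for all }j,k.$$

On this event, every unit vector $e$ satisfies $|e'(\hat S-S)e|\lesssim(x/m)^{1/2}\|e\|_S+x/m$, and hence $|\|e\|_{\hat S}-\|e\|_S|\lesssim(x/m)^{1/2}$. Take $x=L(\gamma)+v$ and sum the exceptional probabilities over $\gamma$. The total is $O(e^{-v})$. □

## 3. Minimax rates under locally light censoring

Let $s>0$, $0\le\kappa<1$ and $d=p+1$. The Hölder ball of order $s$ and radius $K$ consists of the functions whose derivatives up to order $k=\lceil s\rceil-1$ are bounded by $K$, those of order $k$ being Hölder continuous with exponent $s-k$ and constant $K$. Let $\mathcal P=\mathcal P(s,\kappa,K)$ be the set of Cox laws with the following properties.

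(i) The covariate is constant in time and has a density $f\ge1/K$ on $[0,1]^p$. Also $|\beta_0|\le K$, and $\lambda_0\ge1/K$ on $[0,1]$. Censoring has a hazard $\mu(t,z)\ge0$ on $[0,1)$, and all remaining subjects are censored at time 1.

(ii) The functions $f$, $\lambda_0$ and $\mu$ lie in the Hölder balls of order $s$ and radius $K$.

(iii) For $0<u\le1$,
$$\lambda_{\min}\{A(1_{(c\le u)})\}\ge K^{-1}\max\{u^\kappa,P(c\le u)\}.$$

Condition (iii) says that the region of light censoring is not too small, and that the covariates are not degenerate on it. Its location and shape are unrestricted.

With smooth ingredients, Example 2 corresponds to $\kappa=0$, for which it suffices that $\mu$ vanish on some open set. In Example 1, a Weibull censoring hazard proportional to $t^v$, $v>1$, gives $s=v$ and $\kappa=1/v$.

On $\mathcal P$ the boundedness condition holds and $\ell=O(1)$. We may therefore take any $\omega\to\infty$ with $\omega\le\log^2m$. Put

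$$u_n=\max\{n^{-s/(2s+d)},\ m^{-s/(s+\kappa s+1)}\},$$

so that the rate (1.2) is $r_n=m^{-1/2}(\rho\vee u_n)^{(1-\kappa)/2}$.

We now enlarge the list. For $t<1$,

$$c(t,z)=1-e^{\beta_0'z}\lambda_0(t)f_2(t,z)/f_1(t,z),\tag{3.1}$$

where $f_1$ is the subdensity of $(X,Z)$ on $\{X<1\}$ and $f_2(t,\cdot)$ is the subdensity of $Z$ on $\{X\ge t\}$. Both can be estimated without labels. The labels are thus needed only for $\beta_0$ and a function of one variable.

The new candidates are indexed by integers $k,r\ge0$ and $K',i,j,J\ge1$. From the first fold, compute the orthogonal series estimators $\hat f_1$ and $\hat f_2(t,\cdot)$ that use piecewise polynomials of degree $k$ on cubes of side $1/J$.

Consider those Hölder balls on $[0,1]$, of radius $K'$ and order in $(k,k+1]$, whose $2^{-i}$-packing number in the supremum norm is at most $e^j$. They are nested, so their union satisfies the same bound. Fix a $2^{-i}$-net of the union with at most $e^j$ members.

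For each $\tilde\lambda$ in this net and each $\beta\in(2^{-i}\mathbb Z)^p\cap[-K',K']^p$, let $g$ be $1-e^{\beta'z}\tilde\lambda(t)\hat f_2/\hat f_1$ truncated to $[0,1]$. Set $g=1$ if $t\ge1$ or $\hat f_1\le0$. Pair $g$ with

$$w=\frac u{u+(1-u)g},\qquad u=\rho\vee2^{-r}.$$

Give this candidate the length $1+\log N+2\sum\log(\iota+2)$, where $N$ is the number of pairs $(\tilde\lambda,\beta)$ and $\iota$ runs through the six indices. Together with the basic candidates, these form a list. It does not depend on $s$, $\kappa$ or $K$.

**Theorem 3.1.** *With this list, uniformly over $\mathcal P$,*

$$\hat\beta-\beta_0=O_p\{m^{-1/2}(\rho\vee\omega^2u_n)^{(1-\kappa)/2}\}.$$

*If $\rho\ge\omega^2u_n$, then both $(nI_\rho)^{1/2}(\hat\beta-\beta_0)$ and $\hat\Omega^{-1/2}(\hat\beta-\beta_0)$ converge in distribution to $\mathcal N(0,\mathbb I)$, uniformly over $\mathcal P$.*

**Theorem 3.2.** *Suppose that $\kappa s\le1$ and that $K$ exceeds a constant depending only on $s$, $\kappa$ and $p$. There is an $\alpha>0$ such that*

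$$\liminf\ \inf_{\bar\beta}\ \sup_{P\in\mathcal P}P(|\bar\beta-\beta_0|\ge\alpha r_n)\ge1/3,$$

*where the infimum is over all estimators.*

**Corollary 2.** *Under the conditions of Theorem 3.2, put $m^*=n^{(s+d)/(2s+d)}$.*

(a) *The minimax rate is exactly $r_n$. That is, in addition to Theorem 3.2,*
$$\lim_{x\to\infty}\limsup\ \inf_{\bar\beta}\ \sup_{P\in\mathcal P}P(|\bar\beta-\beta_0|>xr_n)=0.$$

(b) *If $m/m^*\to\infty$ and $\omega$ grows slowly enough, the normal limits of Theorem 3.1 hold. If $m/m^*\to0$, there is no estimator for which $(nI_\rho)^{1/2}(\bar\beta-\beta_0)$ is bounded in probability uniformly over $\mathcal P$.*

(c) *For $\kappa=0$, the rate $n^{-1/2}$ is attainable in the sense of* (a) *if and only if $m\gtrsim m^*$.*

**Remarks.** (1) The three terms in (1.2) have different origins. The first is the order of the error of $\Phi_n$, which uses the true $c$. The second is the cost of locating the light censoring from the unlabelled data. The third is the cost of calibrating its level from the labels, and it does not involve the dimension $p$.

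(2) The estimator of Theorem 3.1 also satisfies Theorem 2.2, for example with $\omega=\log^2m$. It thus remains consistent and asymptotically normal when (i)–(iii) fail.

*Proof of Theorem 3.1.* Consider any sequence of laws in $\mathcal P$. We first bound $I_u$ for $0<u\le1$. The weight $w_u$ is a mixture of indicators of sets $\{c\le v\}$, and $w_u\ge1/2$ on $\{c\le u\}$. Hence (2.1) and (iii) give

$$a_u:=\lambda_{\min}(I_u)\gtrsim u^\kappa,\qquad a_u\asymp Ew_u\asymp\|I_u\|.\tag{3.2}$$

Choose $k=\lceil s\rceil-1$, $K'=\lceil K\rceil$ and $J=\lceil u_n^{-1/s}\rceil$. Choose $i$ and $r$ with $2^{-i}\in(u_n/2,u_n]$ and $2^{-r}\in(\omega^2u_n/2,\omega^2u_n]$, and put $u=\rho\vee2^{-r}$.

A Hölder ball of order $s$ on $[0,1]$ has $v$-packing number at most $\exp(K_0v^{-1/s})$ in the supremum norm [9]. For some $j\lesssim u_n^{-1/s}$, there is therefore a pair $(\tilde\lambda,\beta)$ within $O(u_n)$ of $(\lambda_0,\beta_0)$. The resulting candidate $(w,g)$ has $L\lesssim u_n^{-1/s}$.

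The functions $f_1$ and $f_2$ have bounded Hölder norms of order $s$, and $f_1$ is bounded below. The projection kernels reproduce polynomials, are supported on single cubes, and are bounded by a constant over the volume of a cube. At every point, $\hat f_1$ and $\hat f_2$ therefore have bias $O(J^{-s})$ and variance $O(J^d/n)$. By (3.1) and the truncation,

$$|g-c|\lesssim u_n+|\hat f_1-f_1|+|\hat f_2-f_2|.$$

Writing $E_1$ for expectation over the first fold, we obtain

$$\sup_{t,z}E_1\{g(t,z)-c(t,z)\}^2\lesssim u_n^2.\tag{3.3}$$

Direct calculation gives $|w-w_u|\le w_u|g-c|/u$. Using (2.3) and $\rho\le u$, we also get

$$w^2E(q\mid X,Z)\le uw(1-c)+2w^2|g-c|\le uw(1-c)+2w_u\{|g-c|+(g-c)^2/u\}.$$

Integrate these two bounds, and use (2.2), (3.2), (3.3) and Markov's inequality. Since $u_n/u\to0$,

$$\|A-I_u\|=O_p(a_uu_n/u)=o_p(a_u),\qquad B\preceq uA+O_p(u_na_u)\mathbb I\preceq\{1+o_p(1)\}uI_u.$$

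Since $mu_n^{1+\kappa+1/s}\ge1$, we also have

$$\frac{\omega L}{mua_u}\lesssim\frac{\omega u_n^{-1/s}}{mu^{1+\kappa}}\le\omega\Big(\frac{u_n}u\Big)^{1+\kappa}\to0.\tag{3.4}$$

The candidate is thus feasible with probability tending to one, and

$$R_n^2\le\{1+o_p(1)\}\,m^{-1}u\operatorname{tr}I_u^{-1}.$$

Theorem 2.1 and (3.2) give the rate.

If $\rho\ge\omega^2u_n$, then $u=\rho$ and $R_n^2=\{1+o_p(1)\}\operatorname{tr}\Omega_n$. By (3.2), $\Omega_n$ has a bounded condition number. Theorem 2.1 therefore reduces both limit statements to the asymptotic normality of $\Omega_n^{-1/2}\Phi_n$.

Given the $\xi_i$, this vector is a sum of independent centred terms, with total covariance $\mathbb I$. The cumulative failure hazard up to $X$ is dominated by a standard exponential variable. The fourth moments of the martingale parts therefore add up to $O\{1/(na_\rho^2)\}$. Each sampling part has squared length $O\{1/(n\rho^2a_\rho)\}$, and their second moments add up to at most $p$.

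Since $a_\rho\gtrsim\rho$, the sum of all fourth moments is $O\{1/(m\rho a_\rho)\}$. This tends to zero by (3.4), and Lyapunov's theorem applies. □

*Proof of Theorem 3.2.* Put $u=\rho\vee u_n$ and $\varepsilon=2\alpha r_n$, where $\alpha\le1/2$. Since $mu^{1+\kappa}\ge1$, we have $\varepsilon\le u$.

Let $Z$ be uniform and put $b=u^\kappa/8$. We call $\{z_1\le b\}$ and $\{z_1\ge1-b\}$ the two *strips*. Define

$$\phi(z)=\{(z_1-b)_+(1-b-z_1)_+\}^{1/\kappa},$$

with $\phi=0$ if $\kappa=0$. Its Hölder norm of order $s$ is bounded, because $\kappa s\le1$. Since $\kappa<1$, direct integration gives

$$P(\phi\le x)\lesssim(u\vee x)^\kappa,\qquad\int\frac{dz}{u+\phi(z)}\lesssim u^{\kappa-1}.\tag{3.5}$$

We shall construct two hypotheses whose regression parameters are $\varepsilon$ apart. Each is a law in $\mathcal P$, or a mixture of laws that belong to $\mathcal P$ with prior probability tending to one. The Kullback–Leibler divergence between them will be at most

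$$K_0\varepsilon^2mu^{\kappa-1}=4K_0\alpha^2.\tag{3.6}$$

For small $\alpha$, Pinsker's inequality then bounds the total variation distance by $1/4$. Every test has average error at least $3/8$, and the theorem follows. By passing to subsequences, we may treat the regimes separately.

*The regime $u=\rho$.* Let $\zeta(z_1)\in[0,1]$ be smooth, zero on the strips and one on $[2b,1-2b]$. It can be chosen with Hölder norm $O(b^{-s})=O(1/u)$. Take the failure and censoring hazards

$$(\lambda,\mu)=(1,\ \phi+u\zeta)\qquad\text{and}\qquad(\lambda,\mu)=\big(e^{-\varepsilon z_1},\ \phi+\zeta(u+1-e^{-\varepsilon z_1})\big).$$

Both laws are in $\mathcal P$, by Lemma 4 below.

The divergence between two counting process laws is at most the expected integral of the squared intensity differences, each divided by the reference intensity. This follows from $x\log(x/y)-x+y\le(x-y)^2/y$. Since $\zeta^2/(\phi+u\zeta)\le1/(\phi+u)$, a labelled subject contributes $O(\varepsilon^2u^{\kappa-1})$.

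An unlabelled subject reveals only an exit time, whose hazard is $\lambda+\mu$. The two exit hazards differ by at most $\varepsilon(1-\zeta)$, so this subject contributes $O(\varepsilon^2u^\kappa)$. As $nu=m$, (3.6) follows.

*The two regimes with $u=u_n>\rho$.* Let $J=\lceil16u^{-1/s}\rceil$, so that $J\to\infty$ and $1/J\le b/2$. If $u=n^{-s/(2s+d)}$, divide the domain $[0,1]^d$ of $(t,z)$ into cubes of side $1/J$. Otherwise divide it into $J$ time slabs of equal width. We call the cubes or slabs *cells*.

Let $\psi_j\in[0,1]$ be a rescaled smooth bump, supported inside cell $j$ and equal to one on the concentric cube or slab of half the width. For slabs, $\psi_j$ depends on $t$ alone. Let the $\theta_j\in\{0,1\}$ be independent fair coin tosses, and put $\Psi_\theta=1-\sum\theta_j\psi_j$. The Hölder norm of $u\Psi_\theta$ is bounded.

Fix a smooth $\chi(t)\in[0,1]$ that is zero for $t\le1/3$ and one for $t\ge2/3$. Put $\nu_0=\chi z_1$ and $\nu_1=(1-\chi)(1-z_1)$. Under hypothesis $k\in\{0,1\}$, let the exit hazard and the probability that an exit is a failure be

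$$h_\theta=\begin{cases}(1+\phi)\exp(\varepsilon\chi z_1+u\Psi_\theta)&\text{for cubes},\\(1+\phi)\exp(\varepsilon\chi z_1)&\text{for slabs},\end{cases}\qquad\pi_{k\theta}=\frac{\exp(-u\Psi_\theta-\varepsilon\nu_k)}{1+\phi}.$$

Thus $\lambda=\pi_{k\theta}h_\theta$ and $\mu=h_\theta-\lambda\ge0$. We find $\log\lambda=k\varepsilon\{z_1-1+\chi(t)\}$ for cubes, and the same expression minus $u\Psi_\theta(t)$ for slabs. These are Cox models with $\beta_0=(k\varepsilon,0,\ldots,0)'$. They satisfy (i) and (ii), and $\phi\lesssim c\lesssim u+\phi$ for $t<1$.

Within the strips, $c$ vanishes wherever $\Psi_\theta=0$, provided that $t\le1/3$ when $k=0$ and $t\ge2/3$ when $k=1$. In the slab construction, call a time slab *good* if its $\theta_j$ is one. In the cube construction, call it good if, for each strip, at least half of its cubes contained in that strip have $\theta_j=1$. The time slabs are independently good with probability at least $1/4$. By the law of large numbers and Lemma 4, the laws belong to $\mathcal P$ with probability tending to one.

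Let $\mathcal O$ consist of all the $(X_i,Z_i,\xi_i)$. Since $h_\theta$ does not depend on $k$, neither does the joint law of $(\theta,\mathcal O)$. The likelihood

$$\prod_ih_\theta(X_i,Z_i)^{1_{(X_i<1)}}\exp\Big\{-\int_0^{X_i}h_\theta(t,Z_i)\,dt\Big\}$$

factorizes over cells. Given $\mathcal O$, the $\theta_j$ are therefore independent, with

$$P(\theta_j=0\mid\mathcal O)=\frac1{1+\mathcal L_j},\qquad\mathcal L_j=\prod_il_j(X_i,Z_i).$$

Here $l_j$ is the one-subject likelihood ratio of $\theta_j=1$ to $\theta_j=0$. It follows that the labels in different cells are conditionally independent. The divergence between the two mixtures is thus at most the sum over cells of the expected conditional $\chi^2$ divergences of the labels.

Fix a cell $j$. Let $Q_{kv}$ be the law of its labels given $\mathcal O$ and $\theta_j=v$, under hypothesis $k$. The mixture under hypothesis 0 is at least $Q_{00}/(1+\mathcal L_j)$. By convexity, the conditional $\chi^2$ divergence is at most

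$$(1+\mathcal L_j)\max_v\sum\frac{(Q_{1v}-Q_{0v})^2}{Q_{00}},\tag{3.7}$$

where the sum is over label configurations. Let $S_j$ be the sum of $u^2/\{u+\phi(Z_i)\}$ over the labelled subjects who exit in the cell before time 1.

For a product Bernoulli law $Q$, let $x_i$ be the deviation of its $i$th mean from that under $Q_{00}$, divided by the standard deviation under $Q_{00}$. For two such laws,

$$\sum Q\tilde Q/Q_{00}=\prod_i(1+x_i\tilde x_i).$$

Under $Q_{00}$ the $i$th variance is at least $\{u+\phi(Z_i)\}/K_0$. The vectors $x(0)$ and $x(1)$ belonging to $Q_{0v}$ and $Q_{1v}$ therefore satisfy

$$|x(0)|^2+|x(1)|^2\lesssim S_j,\qquad|x(1)-x(0)|^2\lesssim(\varepsilon/u)^2S_j.$$

Interpolate linearly between them. The sum in (3.7) equals

$$\int_0^1\!\!\int_0^1\frac{\partial^2}{\partial\sigma\,\partial\tau}\prod_i\{1+x_i(\sigma)x_i(\tau)\}\,d\sigma\,d\tau.$$

By the Cauchy–Schwarz inequality, the integrand is bounded by

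$$|x(1)-x(0)|^2\{1+|x(\sigma)||x(\tau)|\}e^{|x(\sigma)||x(\tau)|}\lesssim(\varepsilon/u)^2S_je^{K_0S_j}.$$

It remains to take expectations. Condition on the $\xi_i$ and on the other coordinates of $\theta$, and let $E_0$ denote expectation under $\theta_j=0$. Then

$$E\{(1+\mathcal L_j)S_je^{K_0S_j}\}=\tfrac12E_0\{(1+\mathcal L_j)^2S_je^{K_0S_j}\}\le E_0\{(1+\mathcal L_j^2)S_je^{K_0S_j}\}.\tag{3.8}$$

Put $s_j=m\iint_{\text{cell }j}u^2(u+\phi)^{-1}\,dt\,dz$. For slabs, $l_j=1$, and (3.5) gives $s_j\lesssim mu^{1+\kappa+1/s}=1$.

For cubes, $s_j\le mu^{1+d/s}=\rho/u\le1$. Moreover, $|l_j-1|$ is $O(u)$ if the exit lies in the cube. It is $O(u/J)$ if the exit lies elsewhere but $Z$ is in the projection of the cube, and it is zero otherwise. Hence $E_0l_j^2-1\lesssim u^2J^{-d}\le1/n$.

In both cases $l_j$ is bounded, and each labelled subject contributes to $S_j$ a term that is at most one and has mean $O(s_j/m)$. By the independence of the subjects, (3.8) is at most

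$$K_0s_j(1+K_0/n+K_0s_j/m)^m(1+K_0/n)^n\lesssim s_j.$$

Finally, $\sum_js_j\lesssim mu^{1+\kappa}$ by (3.5). Multiplying by $(\varepsilon/u)^2$ gives (3.6). □

*Proof of Corollary 2.* If (a) failed, there would be a subsequence and numbers $x_n\to\infty$ along which the minimax probability of an error above $x_nr_n$ stays away from zero. But Theorem 3.1 with $\omega=\min(x_n^{1/2},\log^2m)$ gives an error $O_p(x_n^{1/2}r_n)$, a contradiction.

For (b) and (c), note that $m/m^*=\rho/n^{-s/(2s+d)}$. Since $\kappa+1/s\le d/s$,

$$\big\{\rho/m^{-s/(s+\kappa s+1)}\big\}^{1+\kappa+1/s}=n\rho^{2+\kappa+1/s}\ge n\rho^{2+d/s}=(m/m^*)^{2+d/s}.$$

Thus $\rho/u_n$ tends to infinity, or is bounded away from zero, exactly when the same is true of $m/m^*$. This proves the first part of (b). It also proves (c), because $nr_n^2=1\vee(u_n/\rho)$ when $\kappa=0$.

If $m/m^*\to0$, then (3.2) gives $\|(nI_\rho)^{-1}\|\lesssim\rho^{1-\kappa}/m=o(r_n^2)$, uniformly over $\mathcal P$. Theorem 3.2 now gives the second part of (b). □

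**Lemma 4.** *Use the notation of the proof of Theorem 3.2. Suppose that $Z$ is uniform, that* (i) *and* (ii) *hold with a constant $K_1\ge1$, and that $\phi/K_1\le c\le K_1(u+\phi)$ for $t<1$. Suppose also that, for all $t$ in a set of measure at least $1/K_1$, the function $c(t,\cdot)$ vanishes on at least a fraction $1/K_1$ of each strip. Then* (iii) *holds with a constant depending only on $K_1$, $\kappa$ and $p$.*

*Proof.* Let $0<x\le1$. By (3.5), $P(c\le x)\lesssim(u\vee x)^\kappa$. It therefore suffices to bound $\lambda_{\min}\{A(1_{(c\le x)})\}$ below by a multiple of $(u\vee x)^\kappa$.

If $x\le2K_1u$, use the set on which $c=0$. If $x>2K_1u$, then for every $t<1$ the set $\{c\le x\}$ contains both full strips of width $\{x/(2K_1)\}^\kappa/8$. In either case, for a set of times of measure bounded below, $\{c\le x\}$ contains a fixed fraction of each of two strips of width $b'\asymp(u\vee x)^\kappa$, where $b'\le1/8$.

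The subdensity of $(X,Z)$ on $\{\delta=1\}$ is bounded below. By (2.1), it remains to show that $(e'z-v)^2$ has integral at least $b'/K_0$ over such a section, for every unit vector $e$ and every real $v$.

Suppose that $|e_j|\le1/(8p)$ for all $j\ge2$. Then $e'z$ differs by more than $1/2$ between points of different strips, so $|e'z-v|\ge1/4$ throughout one strip.

Otherwise, integration in a coordinate $z_j$ with $j\ge2$ and $|e_j|>1/(8p)$ shows that $\{|e'z-v|\le\eta\}$ occupies at most a fraction $16p\eta$ of a strip. Taking $\eta$ to be a small constant completes the proof. □

## 4. Discussions

The estimator is designed to establish what can be attained. Its list is far too large to search in practice, and no numerical study is offered here. Theorem 2.1 places no restriction on how candidates are produced from the first fold, and its proof needs only that some candidate be feasible. It therefore also applies to a short list consisting of $(1,1)$ and a few fitted working models.

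The rate in Corollary 2(a) is exact. A single estimator that does not know $s$, $\kappa$ or $K$ attains it up to a factor $\omega$, which may diverge arbitrarily slowly, and attains it without loss when $\rho\ge\omega^2u_n$. The upper bound also holds when $\kappa s>1$, but we have not proved a matching lower bound there.

Labelling completely at random is used in an essential way. It makes $U(\beta_0)$ unbiased for every $g$, so that a poor guess of the censoring probability affects only the variance. We have not treated unknown covariate-dependent labelling probabilities, or the Type II missingness of [6].

## References

[1] Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10** 1100–1120.

[2] Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. arXiv:2306.14288.

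[3] Bakoyannis, G., Zhang, Y. and Yiannoutsos, C. T. (2020). Semiparametric regression and risk prediction with competing risks data under missing cause of failure. *Lifetime Data Anal.* **26** 659–684.

[4] Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37** 1034–1054.

[5] Cox, D. R. (1972). Regression models and life-tables. *J. Roy. Statist. Soc. Ser. B* **34** 187–220.

[6] Gijbels, I., Lin, D. and Ying, Z. (2007). Non- and semi-parametric analysis of failure time data with missing failure indicators. *IMS Lecture Notes Monogr. Ser.* **54** 203–223.

[7] Goetghebeur, E. and Ryan, L. (1995). Analysis of competing risks survival data when some failure types are missing. *Biometrika* **82** 821–833.

[8] Hait, S. (2026). Orthogonal validation-augmented Cox regression with internally validated failure indicators. arXiv:2608.28839.

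[9] Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. (2)* **17** 277–364.

[10] Liu, C. and Wang, Q. (2010). Semiparametric estimation for regression coefficients in the Cox model with failure indicators missing at random. *Statist. Sinica* **20** 1125–1142.

[11] Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27** 1808–1829.

[12] McKeague, I. W. and Subramanian, S. (1998). Product-limit estimators and Cox regression with missing censoring information. *Scand. J. Statist.* **25** 589–601.

[13] Nan, B., Emond, M. J. and Wellner, J. A. (2004). Information bounds for Cox regression models with missing data. *Ann. Statist.* **32** 723–753.

[14] Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89** 846–866.

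[15] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

[16] Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. *Int. J. Biostat.* **4** Article 5.

[17] Sasieni, P. (1993). Maximum weighted partial likelihood estimators for the Cox model. *J. Amer. Statist. Assoc.* **88** 144–152.

[18] Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

[19] Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: general theory and estimation of means. *Ann. Statist.* **47** 2538–2566.

[20] Zhang, Y. and Bradic, J. (2019). High-dimensional semi-supervised learning: in search for optimal inference of the mean. arXiv:1902.00772.

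[21] Zhang, Y., Chakrabortty, A. and Bradic, J. (2021). Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. arXiv:2104.06667.
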